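\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\artanh}{artanh}

\title{The Price of Stochastic Selection in Composite Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic composite likelihood saves computation by evaluating a random subset of the likelihood components on each sample. We study how much accuracy this can cost in Boltzmann machines with $m$ nodes and bounded width. For every $\epsilon\in(0,1)$ we construct a nearly critical two parameter family, of width at most $1+4\log(1/\epsilon)$, in which the pseudo likelihood becomes fully efficient as $m$ grows. Omitting its components independently with any fixed positive probability multiplies the asymptotic variance by a factor of order $m^{1-\epsilon}$, although the variance formula of Dillon and Lebanon predicts no loss. No choice of weights, component orders or coordination avoids this loss, as long as the components selected for each sample all condition on a common set containing a fixed fraction of the nodes. Conversely, the factor lost by omitting pseudo likelihood components independently is $O(m)$ in every machine of bounded width, with no mixing assumption. When only biases are unknown, its worst case exponent is $0$ below width one and $1/2$ at width one. The exponent tends to $1$ as the width grows, but is strictly less than $1$ at every width.
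\end{abstract}

\section{Introduction}

Let $X^{(1)},\ldots,X^{(n)}$ be independent $m$-dimensional samples from a distribution $p_{\theta_0}$. The maximum likelihood estimator (mle) has asymptotic variance $I^{-1}$, where $I$ is the Fisher information, but for Markov random fields it is usually too expensive to compute. The standard substitute maximizes the pseudo loglikelihood
\[
\sum_{i=1}^n\sum_{j=1}^m \log p_\theta\big(X^{(i)}_j\mid X^{(i)}_{-j}\big).
\]
Dillon and Lebanon \cite{DL} proposed to keep each term of such a sum only with some probability. The resulting stochastic composite likelihood (scl) has a computational cost that can be adjusted continuously. Its usefulness depends on how quickly the accuracy deteriorates as terms are removed.

There is a simple benchmark. Keeping a fraction $\lambda$ of the \emph{samples} multiplies the variance by $1/\lambda$. One might expect that keeping a fraction $\lambda$ of the \emph{components} is at least as good, since it spreads the same computation over more data. Proposition 2 of \cite{DL} asserts more, namely that the variance does not change. That formula omits the variance of the selection variables. The missing term is easy to write down. The question we study is how large it can be, and whether a better selection policy can remove it.

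We work with Boltzmann machines of bounded width, meaning that the absolute bias and couplings at each node have a bounded sum. All single node conditional probabilities are then bounded away from zero and one. We obtain three results.

First, the missing term can exceed the variance of the pseudo likelihood estimator by a factor of order $m^{1-\epsilon}$, at a width that depends only on $\epsilon$ (Proposition~\ref{prop:example}). In our example the pseudo likelihood is asymptotically as accurate as the mle. Its efficiency tends to zero if, on average, many more than $m^\epsilon$ of its $m$ components are omitted independently.

Second, in this example the loss cannot be repaired within the scl family. We bound the accuracy of every policy, with arbitrary components, weights and dependence among the selection variables (Proposition~\ref{prop:all}). At any fixed fraction of the cost of the pseudo likelihood, counted in unconditioned nodes, no policy is asymptotically better than discarding whole samples.

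Third, the example is nearly extremal. The factor lost by independent selection of pseudo likelihood components is $O(m)$ at every fixed width (Proposition~\ref{prop:linear}). When only biases are unknown it is $O(m^{1-c})$, where $c>0$ depends only on the width (Proposition~\ref{prop:bias}). For such families the width must therefore grow as $\epsilon$ decreases. This last bound rests on a unique continuation argument for a dynamics that raises spins.

\section{Related Work}

Pseudo likelihood is due to Besag \cite{Besag} and composite likelihood to Lindsay \cite{Lindsay}. After \cite{DL}, random selection was studied for pairwise likelihoods by Mazo, Karlis and Rau \cite{MKR}, and for spatial data in \cite{BCC}. The closest work is that of Alfonzetti et al.\ \cite{ABCM}, who redraw the selection at each step of stochastic gradient descent. In the notation of Section~\ref{sec:scl}, their added variance is proportional to $H^{-1}$ when components are drawn independently, and to $H^{-1}\Sigma H^{-1}$ when whole samples are drawn. They report lower variance for the first scheme. Variance formulas of this kind appear in both \cite{MKR} and \cite{ABCM}, and we claim no novelty for Proposition~\ref{prop:var}. Our results concern how far the ordering of these two matrices can be reversed.

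Li et al.\ \cite{Li} select one random block per sample. They show that larger uniformly random blocks reduce the variance, and they bound the loss relative to the mle by a Poincar\'e constant, following the approach of \cite{KHR}. That constant can be exponential in $m$ at bounded width, and the bound does not separate the loss due to selection from the loss due to the components. We are not aware of earlier bounds on the growth of the first of these losses with $m$.

Chatterjee \cite{Chatterjee} bounded the second moment of the pseudo likelihood score from above at all temperatures, and Deb \cite{Deb} proved limit theorems for such scores on the scale $\sqrt m$. We need bounds from below, on a much smaller scale. Xu and Mukherjee \cite{XM} compare pseudo likelihood with the mle on dense regular graphs, including at the critical point, without random selection.

Several of our tools are classical. Critical points of higher order in mean field models, and the auxiliary Gaussian variable used to analyze them, appear in \cite{EN} and, for heterogeneous biases, in \cite{AP}. The projection step in Proposition~\ref{prop:all}(a) is the optimality argument for conditional scores \cite{Godambe}. Factorial bounds on the powers of a generator are a standard way to prove that spin dynamics are analytic in time \cite{Robinson}.

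\section{Stochastic Selection and Its Price}\label{sec:scl}

We begin with the models. Expectations are taken under $p_{\theta_0}$, and $\preceq$ denotes the positive semidefinite order.

\begin{defn}
A Boltzmann machine is a distribution on $\{-1,1\}^m$ of the form
\[
p(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big),
\]
with $J_{ij}=J_{ji}$ and $J_{ii}=0$. Its width is $\max_i\big(|h_i|+\sum_j|J_{ij}|\big)$. A Boltzmann family is a model $p_\theta(x)\propto p(x)\exp(\theta^\top T(x))$ with true parameter $\theta_0=0$, where the coordinates of $T$ are polynomials of degree at most two, linearly independent modulo constants as functions on $\{-1,1\}^m$. Its width is that of $p$. It is a bias family if $T$ is linear.
\end{defn}

The Fisher information is $I=\Var T$. The estimators are those of \cite{DL}.

\begin{defn}
A policy $\pi$ consists of finitely many pairs $(A_j,B_j)$ of disjoint sets of nodes with $A_j\ne\emptyset$, weights $\beta_j>0$, and the distribution of a binary vector $Z$ with $\lambda_j=\E Z_j$. The estimator $\hat\theta_n^{\rm msl}$ maximizes
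\[
\sum_{i=1}^n\sum_j\beta_jZ^{(i)}_j\log p_\theta\big(X^{(i)}_{A_j}\mid X^{(i)}_{B_j}\big),
\]
where the $Z^{(i)}$ are independent copies of $Z$, independent of the data.
\end{defn}

The score of component $j$ at $\theta_0$ is $s_j=\E[T\mid X_{A_j\cup B_j}]-\E[T\mid X_{B_j}]$. Put $K_{jl}=\E s_js_l^\top$ and
\begin{equation}\label{eq:sandwich}
H_\pi=\sum_j\beta_j\lambda_jK_{jj},\qquad
\Sigma_\pi=\sum_{j,l}\beta_j\beta_l\,\E[Z_jZ_l]\,K_{jl},\qquad
V_\pi=H_\pi^{-1}\Sigma_\pi H_\pi^{-1}.
\end{equation}
We consider only policies with nonsingular $H_\pi$. For the ordinary pseudo likelihood we write $H$, $\Sigma$ and $V_1$ for these matrices. We write $V_\lambda$ for the variance when its $m$ components have unit weights and are kept independently with probability $\lambda\in(0,1]$.

\begin{prop}\label{prop:var}
For any consistent sequence of maximizers, $\sqrt n(\hat\theta_n^{\rm msl}-\theta_0)$ converges in distribution to $N(0,V_\pi)$. In particular
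\begin{equation}\label{eq:Vlambda}
V_\lambda=V_1+\frac{1-\lambda}{\lambda}\,H^{-1},
\end{equation}
while keeping whole samples with probability $\lambda$ gives $V_1+\frac{1-\lambda}{\lambda}V_1$.
\end{prop}

All proofs are in Appendix~\ref{sec:proofs}. Proposition 2 of \cite{DL} has $\lambda_j\lambda_l$ in place of $\E[Z_jZ_l]$ in \eqref{eq:sandwich}, and so yields $V_\lambda=V_1$. The general sandwich formula in Section 5 of the same paper agrees with \eqref{eq:sandwich}.

\begin{defn}
The price of a Boltzmann family is
\[
\rho=\max_{v\ne0}\frac{v^\top Hv}{v^\top\Sigma v}.
\]
\end{defn}

Equivalently, $\rho$ is the least number with $H^{-1}\preceq\rho V_1$. Thus $V_\lambda\preceq(1+\frac{1-\lambda}{\lambda}\rho)V_1$, with equality in some direction. In that direction, omitting components adds $\rho$ times as much variance as omitting samples. Following \cite{DL}, we also use the normalized variance $\eff(V)=\det V/\det I^{-1}$, which equals $1$ for the mle.

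\subsection{A Boltzmann Machine on a Cycle}

A small example shows the mechanism. Place $m\ge3$ nodes on a cycle with coupling $J>0$, and let the unknown parameter be a common bias whose true value is zero. Then $T=\sum_ix_i$. As Glauber \cite{Glauber} observed, the conditional means are linear:
\[
\E[X_i\mid X_{-i}]=\tfrac12\tanh(2J)(X_{i-1}+X_{i+1}).
\]
The pseudo likelihood score is therefore $(1-\tanh2J)T$. It is proportional to the full score, so $V_1=I^{-1}$, and the price is $\rho=(1+e^{4J})/2$. For $J=1$ the normalized variances are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\lambda=0.9$ & $\lambda=0.7$ & $\lambda=0.5$\\\hline
Proposition 2 of \cite{DL} & 1 & 1 & 1\\
Keeping whole samples & 1.11 & 1.43 & 2\\
Keeping components independently & 4.09 & 12.91 & 28.80
\end{tabular}
\end{center}
Each component score is mostly noise, and the noise cancels when the scores are added. Random selection disturbs the cancellation. On the cycle the price is bounded in terms of the width. We show next that in general it is not.

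\section{Lower Bounds on the Asymptotic Variance of $\hat\theta_n^{\rm msl}$}\label{sec:lower}

Fix $\epsilon\in(0,1)$ and let $q=\lfloor1/\epsilon\rfloor$. Let $\tau_1,\ldots,\tau_q$ and $\omega_1,\ldots,\omega_q$ be the nodes and weights of Gauss--Legendre quadrature on $[-1,1]$, with the weights normalized to sum to one. Set
\[
\kappa=\Big(\sum_{l=1}^q\frac{\omega_l}{1-\tau_l^2}\Big)^{-1},\qquad J=\frac1{\kappa m+m^\epsilon}.
\]
Divide the $m$ nodes into $q$ groups, the size of group $l$ being within one of $m\kappa\omega_l/(1-\tau_l^2)$. Give the nodes of group $l$ the bias $h_i=\artanh\tau_l$. The family is
\begin{equation}\label{eq:family}
p_\theta(x)\propto\exp\Big((J+\theta_2)\sum_{i<j}x_ix_j+\sum_i(h_i+\theta_1)x_i\Big),\qquad\theta_0=(0,0).
\end{equation}
The quadrature rule makes the total response $\sum_i\tanh(h_i+u)$ to a field $u$ linear up to terms of order $u^{2q+1}$, apart from rounding. This replaces the exact linearity available on the cycle. For $\epsilon>1/2$ the machine is the ordinary Curie--Weiss model, slightly above its critical temperature.

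In the statements below, the variances refer to the limit $n\to\infty$ for each $m$, and $o(1)$ refers to $m\to\infty$. For matrices, a factor $1+o(1)$ denotes upper and lower bounds in the order $\preceq$.

\begin{prop}\label{prop:example}
The family \eqref{eq:family} has width at most $1+4\log q$ and satisfies
\[
V_1=(1+o(1))\,I^{-1},\qquad \rho=(1+o(1))\,\kappa m^{1-\epsilon}.
\]
Both relations also hold for the bias family in which only $\theta_1$ is unknown. For the two parameter family, uniformly in $\lambda\in(0,1]$,
\[
\eff(V_\lambda)=(1+o(1))(1+z)(1+z/2),\qquad z=\frac{1-\lambda}{\lambda}\,\kappa m^{1-\epsilon}.
\]
\end{prop}

Since the price is a maximum over directions, it can only increase when parameters are added. The same machine with all its biases and couplings unknown has price at least $(1-o(1))\kappa m^{1-\epsilon}$.

The scl framework offers much more freedom than independent selection of first order components. To treat every policy at once we use
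\[
F(Z)=\bigcap_{j:Z_j=1}B_j,\qquad \cost(\pi)=\frac1m\sum_j\lambda_j\,(m-|B_j|).
\]
The set $F(Z)$ contains the nodes on which every selected component conditions, and contains all nodes if nothing is selected. The cost charges a component once for each node that must be summed over to normalize it. The pseudo likelihood has cost $1$. This accounting favors high order components, whose evaluation by enumeration is exponential in $m-|B_j|$.

\begin{prop}\label{prop:all}
There are constants $C$ and $m_0$, depending only on $\epsilon$, such that for $m\ge m_0$ every policy $\pi$ for the family \eqref{eq:family} satisfies the following.
\begin{enumerate}
\item[(a)] $V_\pi^{-1}\preceq\E\min\{1,\,Cm^\epsilon/|F(Z)|\}\cdot I$, where the minimum is $1$ if $F(Z)$ is empty.
\item[(b)] $V_\pi^{-1}\preceq\big(\cost(\pi)+Cm^{\epsilon-1}\big)\,I$.
\item[(c)] If the $Z_j$ are pairwise independent, and $\lambda_j\le1-\delta$ and $|B_j|\ge m/2$ for all $j$ and some $\delta>0$, then
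\[
V_\pi^{-1}\preceq C\delta^{-1}m^{\epsilon-1}\cost(\pi)\,I.
\]
\end{enumerate}
\end{prop}

By part (a), a sample contributes a constant share of its information only if all but $O(m^\epsilon)$ of its nodes are left unconditioned by some selected component. If $|F(Z)|\ge\delta m$ always holds, the variance is at least $\delta m^{1-\epsilon}/C$ times that of the mle in every direction. Part (b) identifies the best achievable tradeoff. At a fixed cost $\lambda\le1$ the variance is at least $(1-o(1))I^{-1}/\lambda$, and discarding whole samples attains this. Part (c) says that uncoordinated policies of the stated kind, whatever orders they mix, need $\Omega(\delta m^{1-\epsilon})$ times the cost of the pseudo likelihood to match it.

The proof of (a) uses only that the estimating function has mean zero given $Z$ and $X_{F(Z)}$. Parts (a) and (b) therefore remain true for weights that are negative, matrix valued or dependent on $Z$.

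\section{Upper Bounds on the Price}\label{sec:upper}

We now show that no machine of bounded width has a much larger price. The bounds of this section hold for couplings of either sign, and make no assumption on the graph or on the mixing of any Markov chain.

\begin{prop}\label{prop:linear}
Every Boltzmann family of width at most $w$ has $\rho\le4m\cosh^2w$.
\end{prop}

The construction of Section~\ref{sec:lower} is thus optimal up to the factor $m^\epsilon$. Its width grows as $\epsilon$ decreases, and one may ask whether a better construction reaches order $m$ at a single width. For bias families this is impossible.

\begin{prop}\label{prop:bias}
Consider a bias family of width at most $w$.
\begin{enumerate}
\item[(a)] $(1-w)H\preceq\Sigma\preceq(1+w)H$. In particular $\rho\le1/(1-w)$ if $w<1$.
\item[(b)] If $w\le1$ then $\rho\le11\sqrt m$.
\item[(c)] For every $w$ there are $C,c>0$, depending only on $w$, such that $\rho\le Cm^{1-c}$.
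\end{enumerate}
\end{prop}

\begin{cor}\label{cor:exponent}
Let $\rho_m(w)$ be the supremum of the price over bias families with $m$ nodes and width at most $w$, and let $\alpha(w)=\limsup_{m\to\infty}\log\rho_m(w)/\log m$. Then $\alpha(w)=0$ for $w<1$, $\alpha(1)=1/2$, and
\[
\max\big\{\tfrac12,\;1-e^{-(w-1)/4}\big\}\le\alpha(w)<1\qquad\text{for }w>1.
\]
\end{cor}

For bias families the comparison between the two ways of saving computation is therefore lopsided. By part (a), the variance added by omitting components is at least $1/(1+w)$ times the variance added by omitting samples. It can be larger by a power of $m$ close to one.

Part (c) also limits the accuracy of the ordinary pseudo likelihood. For a common bias we have $H\le m$, so $V_1=1/(\rho H)\ge m^{c-2}/C$. The pseudo likelihood thus loses a power of $m$ against the mle whenever the Fisher information has its largest possible order $m^2$.

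The idea behind part (c) is the following. The pseudo likelihood score measures how far $p$ is from being stationary for a process that only raises spins. If the score were very small, an average of the residuals $X_i-\E[X_i\mid X_{-i}]$ would stay near zero under this process, to high order in time. Bounded width makes its expectation analytic in time, so it would stay near zero for a long time. But the process eventually raises the spins, and the residuals then become positive.

\section{Discussion}

A composite likelihood can owe nearly all its accuracy to cancellation among its components, and random selection can then remove nearly all of that accuracy. In the family \eqref{eq:family} the continuous tradeoff proposed in \cite{DL} exists, but below the cost of the pseudo likelihood it is asymptotically no better than using fewer samples. The price depends only on the two matrices of the usual sandwich formula, so it can be estimated from a pilot sample before components are omitted.

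Our lower bounds concern scl and related conditional estimating equations. They are not computational hardness results, and the mle of \eqref{eq:family} is in fact easy to compute. The example is close to a critical point. Large fluctuations are necessary for a large price, since \eqref{eq:cs} below gives $\rho\le\max_v v^\top Iv/v^\top Hv$.

Two questions remain open. The constant $c$ in Proposition~\ref{prop:bias}(c) comes from a compactness argument, and we do not know $\alpha(w)$ exactly for any $w>1$. We also do not know whether that bound extends to unknown couplings, for which we prove only Proposition~\ref{prop:linear}.

\begin{thebibliography}{99}\small
\bibitem{ABCM} G.~Alfonzetti, R.~Bellio, Y.~Chen and I.~Moustaki. When composite likelihood meets stochastic approximation. arXiv:2310.04165.
\bibitem{AP} J.~M.~G. Amaro de Matos and J.~F. Perez. Fluctuations in the Curie--Weiss version of the random field Ising model. \emph{J. Stat. Phys.}, 62, 1991.
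\bibitem{Besag} J.~Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 24, 1975.
\bibitem{BCC} M.~Bevilacqua, F.~Cuevas-Pacheco and C.~Caama\~no-Carrillo. Fast stochastic nearest neighbor pairwise composite likelihood for massive spatial datasets. arXiv:2607.06142.
\bibitem{Chatterjee} S.~Chatterjee. Estimation in spin glasses: a first step. \emph{Ann. Statist.}, 35, 2007.
\bibitem{DR} P.~J. Davis and P.~Rabinowitz. \emph{Methods of Numerical Integration}. Academic Press, second edition, 1984.
\bibitem{Deb} N.~Deb. Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.
\bibitem{DL} J.~V. Dillon and G.~Lebanon. Statistical and computational tradeoffs in stochastic composite likelihood. arXiv:1003.0691.
\bibitem{EN} R.~S. Ellis and C.~M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. \emph{Z. Wahrsch. Verw. Gebiete}, 44, 1978.
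\bibitem{Glauber} R.~J. Glauber. Time-dependent statistics of the Ising model. \emph{J. Math. Phys.}, 4, 1963.
\bibitem{Godambe} V.~P. Godambe. Conditional likelihood and unconditional optimum estimating equations. \emph{Biometrika}, 63, 1976.
\bibitem{KHR} F.~Koehler, A.~Heckett and A.~Risteski. Statistical efficiency of score matching: the view from isoperimetry. In \emph{ICLR}, 2023.
\bibitem{Li} Y.~Li, A.~Kirchmeyer, A.~Mehta, Y.~Qin, B.~Dadachev, K.~Papineni, S.~Kumar and A.~Risteski. Promises and pitfalls of generative masked language modeling: theoretical framework and practical guidelines. arXiv:2407.21046.
\bibitem{Lindsay} B.~G. Lindsay. Composite likelihood methods. \emph{Contemp. Math.}, 80, 1988.
\bibitem{MKR} G.~Mazo, D.~Karlis and A.~Rau. A randomized pairwise likelihood method for complex statistical inferences. \emph{J. Amer. Statist. Assoc.}, 119, 2024.
\bibitem{Robinson} D.~W. Robinson. Statistical mechanics of quantum spin systems II. \emph{Comm. Math. Phys.}, 7, 1968.
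\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{XM} Y.~Xu and S.~Mukherjee. Inference in Ising models on dense regular graphs. arXiv:2210.13178.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $|\cdot|$ for the Euclidean norm of a vector. Let
\[
u_i=h_i+\sum_jJ_{ij}x_j,\qquad t_i=\tanh u_i,\qquad \xi_i=x_i-t_i,
\]
so that $t_i=\E[X_i\mid X_{-i}]$. Let $x^{i\pm}$ be $x$ with coordinate $i$ set to $\pm1$, and let $\partial_ig(x)=\frac12\big(g(x^{i+})-g(x^{i-})\big)$. Every function $g$ is affine in $x_i$ with slope $\partial_ig$. Hence $g-\E[g\mid X_{-i}]=\xi_i\partial_ig$ and
\begin{equation}\label{eq:stein}
\E[\xi_ig]=\E[(1-t_i^2)\,\partial_ig].
\end{equation}
The pseudo likelihood score is $LT$, where $Lg=\sum_i\xi_i\partial_ig$. For $g=v^\top T$ we have
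\begin{equation}\label{eq:forms}
v^\top Hv=\sum_i\E[(1-t_i^2)(\partial_ig)^2]=\E[g\,Lg],\qquad v^\top\Sigma v=\E(Lg)^2.
\end{equation}
Since $\E Lg=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(v^\top Hv)^2\le(v^\top Iv)(v^\top\Sigma v).
\end{equation}
In particular $H$ and $\Sigma$ are positive definite.

\begin{proof}[Proof of Proposition~\ref{prop:var}]
The pairs $(X^{(i)},Z^{(i)})$ are iid on a finite set and the objective is smooth in $\theta$. The classical theorem on consistent roots of estimating equations \cite[Theorem 5.41]{vdV} therefore gives asymptotic normality with the sandwich variance. The estimating function at $\theta_0$ is $\psi=\sum_j\beta_jZ_js_j$. It has mean zero and, as $Z$ is independent of $X$, variance $\Sigma_\pi$. Each component is a conditional loglikelihood, so its expected Hessian is $-K_{jj}$. The expected derivative of $\psi$ is thus $-H_\pi$.

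For both policies in the statement $H_\pi=\lambda H$. Independent selection has $\Sigma_\pi=\lambda^2\Sigma+\lambda(1-\lambda)H$, and selection of whole samples has $\Sigma_\pi=\lambda\Sigma$.
\end{proof}

\subsection{The lower bounds}

In this subsection constants depend only on $\epsilon$, and on the order of a moment where this is indicated. Put $d=m^\epsilon$. Since $(q+1)\epsilon>1$, we have $m=o(d^{q+1})$.

We use the following facts about Gauss--Legendre quadrature \cite{DR}. The $\tau_l$ are the zeros of the Legendre polynomial $P_q$, the weights are positive, and the rule is symmetric about zero. There is $c_q>0$ such that for each $\varphi\in C^{2q}[-1,1]$,
\begin{equation}\label{eq:gauss}
\frac12\int_{-1}^1\varphi-\sum_l\omega_l\varphi(\tau_l)=c_q\,\varphi^{(2q)}(\zeta)\quad\text{for some }\zeta\in[-1,1].
\end{equation}
On $[-1,1]$ we have $|P_q|\le1=P_q(1)$, and so $|P_q'|\le q^2$ by Markov's inequality for polynomials.

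\begin{lem}\label{lem:quad}
The machine \eqref{eq:family} has width at most $1+4\log q$, and $\sum_i(1-\tanh^2h_i)=\kappa m+O(1)$. The function $e(u)=\kappa mu-\sum_i\tanh(h_i+u)$ satisfies, for all real $u$,
\[
u\,e(u)\ge-q|u|,\qquad |e(u)|\le C\big(m|u|^{2q+1}+1\big).
\]
\end{lem}

\begin{proof}
From $1=P_q(1)-P_q(\tau_l)$ and symmetry we get $1-|\tau_l|\ge q^{-2}$. Hence $|h_i|\le\frac12\log(2q^2-1)\le2\log q$. By symmetry and the exactness of the rule for polynomials of degree $q-1$,
\[
\frac1\kappa=\sum_l\frac{\omega_l}{1-\tau_l}=\frac12\int_{-1}^1\frac{1-P_q(\tau)}{1-\tau}\,d\tau\le\frac12\int_0^2\min\{q^2,2/y\}\,dy=1+2\log q.
\]
As $mJ\le1/\kappa$, the bound on the width follows. The second claim follows from the group sizes.

Let $y=\tanh u$ and $\varphi(\tau)=y/(1+\tau y)$. Then $\frac12\int_{-1}^1\varphi=u$ and $\varphi^{(2q)}=(2q)!\,\varphi^{2q+1}$. By \eqref{eq:gauss}, the remainder $R(u)=u-\sum_l\omega_l\varphi(\tau_l)$ has the sign of $u$, and $|R(u)|\le C|u|^{2q+1}$ for $|u|\le1$. The addition formula gives
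\[
\tanh(\artanh\tau+u)=\tau+(1-\tau^2)\varphi(\tau).
\]
Sum this over the groups, using their sizes before rounding. The terms $\tau$ cancel by symmetry, and the sum is $\kappa m(u-R(u))$. Rounding changes it by at most $q$, so $|e(u)-\kappa mR(u)|\le q$. This proves the first inequality, and the second for $|u|\le1$. For $|u|>1$ we have $|e(u)|\le2m|u|$, because $\kappa\le1$.
\end{proof}

Let $S=\sum_iX_i$ and define
\[
Y=JS,\qquad W=\sqrt d\,Y,\qquad\gamma=dJ=\frac1{\kappa m^{1-\epsilon}+1}.
\]
Let $U$ be $Y$ plus an independent $N(0,J)$ variable. The joint density of $(X,U)$ is proportional to
\[
\exp\Big(-\frac{u^2}{2J}+\sum_i(h_i+u)x_i\Big).
\]
Given $U$, the $X_i$ are therefore independent with means $\tanh(h_i+U)$. The density of $U$ is $\exp(-\Psi)$, where
\begin{equation}\label{eq:potential}
\Psi'(u)=\frac uJ-\sum_i\tanh(h_i+u)=d\cdot u+e(u).
\end{equation}

\begin{lem}\label{lem:moments}
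For each fixed $k\ge1$, the norms $\|U\|_k$ and $\|Y\|_k$ are at most $C_kd^{-1/2}$, and $\|e(U)\|_k$ and $\|e(Y)\|_k$ are $o(\sqrt d)$. Every moment of $W$ converges to the corresponding moment of $N(0,1)$.
\end{lem}

\begin{proof}
Integration by parts gives
\begin{equation}\label{eq:parts}
d\,\E U^{k+1}+\E[U^ke(U)]=k\,\E U^{k-1},
\end{equation}
with right side zero for $k=0$. Take $k=2j-1$ and use Lemma~\ref{lem:quad} to get
\[
d\,\E U^{2j}\le(2j-1)\E U^{2j-2}+q\,\E|U|^{2j-1}.
\]
By H\"older's inequality, $y=\sqrt d\,\|U\|_{2j}$ satisfies $y^2\le2j-1+qy$, so it is bounded. Since $Y=\E[U\mid X]$, also $\|Y\|_k\le\|U\|_k$. Lemma~\ref{lem:quad} now bounds $\|e(U)\|_k$ and $\|e(Y)\|_k$ by $C_k(md^{-q-1/2}+1)=o(\sqrt d)$.

For $\tilde U=\sqrt d\,U$, equation \eqref{eq:parts} becomes $\E\tilde U^{k+1}=k\,\E\tilde U^{k-1}+o(1)$, which is the recursion for the normal moments. Finally $\tilde U-W$ is $N(0,\gamma)$, and $\gamma\to0$.
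\end{proof}

Since $\sum_{i<j}X_iX_j=(S^2-m)/2$, rescaling the two parameters lets us take $T=(W,W^2)^\top$. This does not affect the statements to be proved. By Lemma~\ref{lem:moments},
\[
I=\Lambda+o(1),\qquad\Lambda=\operatorname{diag}(1,2).
\]

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Write $W=aS$ with $a=J\sqrt d$. We have $t_i=\tanh(h_i+Y-JX_i)$ and $mJ=O(1)$, so \eqref{eq:potential} gives $\sum_i\xi_i=dY+e(Y)+O(1)$. By Lemma~\ref{lem:moments},
\[
LW=a\sum_i\xi_i=\gamma(W+r_1),\qquad\|r_1\|_4\to0.
\]
Next, $\partial_i(W^2)=2a(W-aX_i)$, so
\[
L(W^2)=2W\,LW-2a^2\sum_i(1-X_it_i).
\]
Here $|t_i-\tanh h_i|\le|Y|+J$. Given $U$, the sum $\sum_iX_i\tanh h_i$ has variance at most $m$ and mean within $m|U|$ of $\sum_i\tanh^2h_i$. Lemmas~\ref{lem:quad} and \ref{lem:moments} therefore give
\[
\Big\|\sum_i(1-X_it_i)-\kappa m\Big\|_2=o(m).
\]
Since $a^2\kappa m=\gamma J\kappa m=(1+o(1))\gamma$, it follows that
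\[
L(W^2)=2\gamma(W^2-1+r_2),\qquad\|r_2\|_2\to0.
\]
Thus $\gamma^{-1}LT-\Lambda(T-\E T)\to0$ in $L^2$. By \eqref{eq:forms},
\[
H=\gamma\big(\Lambda^2+o(1)\big),\qquad\Sigma=\gamma^2\big(\Lambda^3+o(1)\big).
\]
Hence $V_1=\Lambda^{-1}+o(1)$ and $\rho=(1+o(1))/\gamma$. The $(1,1)$ entries of $I$, $H$ and $\Sigma$ give the claims for the bias family. By \eqref{eq:Vlambda}, $V_\lambda=(1+o(1))(\Lambda^{-1}+z\Lambda^{-2})$ uniformly in $\lambda$. Taking determinants completes the proof.
\end{proof}

The next lemma shows that many more than $m^\epsilon$ nodes, however they are chosen, nearly determine $T$.

\begin{lem}\label{lem:cond}
Let $I_F=\E\Var(T\mid X_F)$. For all large $m$ and every nonempty set $F$ of nodes,
\[
I_F\preceq\min\{1,C\Delta\}\,I,\qquad\Delta=\frac{d\,(m-|F|)}{m\,|F|}.
\]
\end{lem}

\begin{proof}
We always have $I_F\preceq I$, so we may assume $\Delta\le1$. For a set $G$ put $S_G=\sum_{i\in G}X_i$ and $\phi_G(u)=\sum_{i\in G}\tanh(h_i+u)$. Conditional independence given $U$ implies $\|S_G-\phi_G(U)\|_4\le C\sqrt{|G|}$.

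Let $\hat U$ be the point of $[-1,1]$ at which $\phi_F$ is closest to $S_F$. On this interval $\phi_F'\ge|F|/C$. If $|U|\le1$ it follows that $|\hat U-U|\le C|S_F-\phi_F(U)|/|F|$. If $|U|>1$ then $|\hat U-U|\le2|U|^{q+1}$, and the $L^4$ norm of this last variable is at most $Cd^{-(q+1)/2}\le Cm^{-1/2}$. Hence $\|\hat U-U\|_4\le C|F|^{-1/2}$.

The variable $\hat S=S_F+\phi_{F^c}(\hat U)$ is a function of $X_F$, and
\[
\|S-\hat S\|_4\le C\sqrt{|F^c|}+|F^c|\,\|\hat U-U\|_4\le C\sqrt{m|F^c|/|F|}.
\]
For $\hat W=J\sqrt d\,\hat S$ this gives $\|W-\hat W\|_4\le C\sqrt\Delta$. Since $\Delta\le1$ and $\|W\|_4\le C$, also
\[
\|W^2-\hat W^2\|_2\le\|W-\hat W\|_4\,\|W+\hat W\|_4\le C\sqrt\Delta.
\]
Conditional expectation minimizes squared error, so the trace of $I_F$ is at most $C\Delta$. The lemma follows because $I\to\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Let $\psi=\sum_j\beta_jZ_js_j$. Each $s_j$ is an orthogonal projection of $T$, so $\E s_jT^\top=K_{jj}$ and $\E\psi T^\top=H_\pi$. In particular $\Sigma_\pi$ is nonsingular. If a random vector $\chi$ satisfies $\E\psi\chi^\top=H_\pi$, expanding the second moment of $\chi-H_\pi\Sigma_\pi^{-1}\psi$ gives
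\begin{equation}\label{eq:mcs}
V_\pi^{-1}=H_\pi\Sigma_\pi^{-1}H_\pi\preceq\E\chi\chi^\top.
\end{equation}

For (a), take $\chi=T-\E[T\mid Z,X_{F(Z)}]$. Given $Z$, each selected $s_j$ is orthogonal to all functions of $X_{B_j}$, and hence to all functions of $X_{F(Z)}$. So $\E\psi\chi^\top=H_\pi$, while $\E\chi\chi^\top=\E I_{F(Z)}$. Now apply \eqref{eq:mcs} and Lemma~\ref{lem:cond}.

For (b), note that for $b>0$ and $0\le f\le m$,
\[
\min\{1,b/f\}\le\frac{b+m-f}{m}.
\]
This is clear if $f\le b$, and otherwise it is equivalent to $(f-b)(m-f)\ge0$. Apply it in (a) with $b=Cd$ and $f=|F(Z)|$, and use $m-|F(Z)|\le\sum_jZ_j(m-|B_j|)$.

For (c), take $\chi=\sum_j\frac{Z_j-\lambda_j}{1-\lambda_j}s_j$. Pairwise independence gives $\E\psi\chi^\top=H_\pi$ and
\[
\E\chi\chi^\top=\sum_j\frac{\lambda_j}{1-\lambda_j}K_{jj}.
\]
The score $s_j$ is a conditional expectation of $T-\E[T\mid X_{B_j}]$. So Lemma~\ref{lem:cond} gives $K_{jj}\preceq I_{B_j}\preceq2Cd\,m^{-2}(m-|B_j|)\,I$. Summing over $j$ and applying \eqref{eq:mcs} proves (c).
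\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Regard $g=v^\top T$ as a multilinear polynomial on $\R^m$, and let $\mu=\E X$. Its gradient $\nabla g=(\partial_ig)_i$ is affine, so $\nabla g(\mu)=\E\nabla g(X)$ and
\[
g(x)-g(\mu)=\tfrac12(x-\mu)^\top\big(\nabla g(x)+\nabla g(\mu)\big).
\]
Using $|x-\mu|^2\le4m$, $1-t_i^2\ge\cosh^{-2}w$ and \eqref{eq:forms},
\[
v^\top Iv\le\E\big(g(X)-g(\mu)\big)^2\le4m\,\E|\nabla g(X)|^2\le4m\cosh^2(w)\,v^\top Hv.
\]
Substituting in \eqref{eq:cs} gives the claim.
\end{proof}

In a bias family $v^\top T=\sum_ia_ix_i$ for some vector $a$. Let $\Gamma_{ij}=\E\xi_i\xi_j$, so that $\Gamma_{ii}=\E(1-t_i^2)$. The two forms in \eqref{eq:forms} are then
\[
H(a)=\sum_ia_i^2\,\Gamma_{ii}\le|a|^2,\qquad\Sigma(a)=a^\top\Gamma a=\Big\|\sum_ia_i\xi_i\Big\|_2^2.
\]

\begin{proof}[Proof of Proposition~\ref{prop:bias}(a) and (b)]
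For $i\ne j$, \eqref{eq:stein} gives $\Gamma_{ij}=-\E[(1-t_i^2)\partial_it_j]$. Hence $|\Gamma_{ij}|\le|J_{ij}|\Gamma_{ii}$, and by symmetry $|\Gamma_{ij}|\le|J_{ij}|\sqrt{\Gamma_{ii}\Gamma_{jj}}$. The matrix $(|J_{ij}|)$ has operator norm at most $w$, so $|\Sigma(a)-H(a)|\le wH(a)$. This proves (a).

Let $w\le1$. The quantity $\partial_it_j$ is $J_{ij}$ times the average of $1-\tanh^2$ over a subinterval of $[-1,1]$ with endpoint $u_j$. On $[-1,1]$ we have $\tanh^2y\ge y^2/2$, and the average of $y^2$ over such a subinterval is at least $u_j^2/4$. So $|\partial_it_j|\le|J_{ij}|(1-u_j^2/8)$. Since $2/5\le1-t_i^2\le1$, we obtain
\[
|\Gamma_{ij}|\le|J_{ij}|\,\Gamma_{ii}(1-e_j),\qquad e_j=\E u_j^2/20.
\]
Take the geometric mean with the same bound for $\Gamma_{ji}$. This gives $|\Gamma_{ij}|\le|J_{ij}|y_iy_j$, where $y_i=\sqrt{\Gamma_{ii}(1-e_i)}$. Therefore
\[
\Sigma(a)\ge\sum_ia_i^2(\Gamma_{ii}-y_i^2)\ge\frac1{50}\sum_ia_i^2\,\E u_i^2.
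\]
From $X_i=\xi_i+t_i$ and $|t_i|\le|u_i|$ we get
\[
\E\Big(\sum_ia_iX_i\Big)^2\le2\Sigma(a)+2m\sum_ia_i^2\,\E u_i^2\le102\,m\,\Sigma(a).
\]
Now \eqref{eq:cs} gives $H(a)\le\sqrt{102m}\,\Sigma(a)$, which proves (b).
\end{proof}

For part (c) we introduce the operators
\[
\D_ig(x)=(1+t_i)\big(g(x^{i+})-g(x)\big)=(1-x_i)(1+t_i)\,\partial_ig(x).
\]
The operator $\D_i$ generates the process that raises spin $i$ at rate $1+t_i$. This rate is at least $\sigma=1-\tanh w$. Conditioning on $X_{-i}$ and using \eqref{eq:stein} gives the first identity below, and direct expansion gives the second:
\begin{equation}\label{eq:D}
\E\,\D_ig=\E[\xi_ig],\qquad
\D_i(gg')=g\,\D_ig'+g'\,\D_ig+\frac{\D_ig\;\D_ig'}{1+t_i}.
\end{equation}
Put $\bar w=1+2w$ and $M_k=2(8\bar w)^kk!$ for $k\ge0$.

\begin{lem}\label{lem:tree}
Let $G$ be a nonempty set of nodes and $g=|G|^{-1}\sum_{i\in G}\xi_i$. There are random nodes $N_1,N_2,\ldots$ such that $\Pr(N_k=i)\le1/|G|$ for all $k$ and $i$, and
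\[
\|\D_{i_k}\cdots\D_{i_1}g\|_\infty\le M_k\Pr(N_1=i_1,\ldots,N_k=i_k)
\]
for all $k\ge0$ and all $i_1,\ldots,i_k$.
\end{lem}

\begin{proof}
We use the method of majorants. For a set $A$ of nodes let $\partial_A=\prod_{i\in A}\partial_i$. Let $P$ be a formal power series in $z_1,\ldots,z_m$ with nonnegative coefficients. Write $f\ll P$ if, for every $A$, the norm $\|\partial_Af\|_\infty$ is at most the coefficient of $\prod_{i\in A}z_i$ in $P$. If $f\ll P$ and $f'\ll P'$ then
\[
f\pm f'\ll P+P',\qquad\partial_if\ll\partial P/\partial z_i,\qquad ff'\ll PP'.
\]
The last rule follows by iterating $\partial_i(ff')=(\partial_if)\,\overline{f'}+\bar f\,\partial_if'$, where the bar denotes the average over the two values of $x_i$.

On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$. Cauchy's estimate gives $|\tanh^{(k)}|\le2^kk!$ on the real line. Hence $\|\partial_At_i\|_\infty\le2^{|A|}|A|!\prod_{j\in A}|J_{ij}|$, that is,
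\[
t_i\ll\Big(1-2\sum_j|J_{ij}|z_j\Big)^{-1}.
\]
Let $Q$ be the symmetric stochastic matrix with off-diagonal entries $Q_{ij}=2|J_{ij}|/\bar w$. Its diagonal entries are at least $1/\bar w$. Put $\Phi_i=(1-\bar w\sum_jQ_{ij}z_j)^{-1}$. Since $x_i\ll1+z_i$, the rules give
\[
\xi_i\ll2\Phi_i,\qquad(1-x_i)(1+t_i)\ll4\Phi_i.
\]
So $f\ll P$ implies $\D_if\ll4\Phi_i\,\partial P/\partial z_i$. On a product of $r$ factors this operation acts by
\begin{equation}\label{eq:grow}
4\Phi_i\frac{\partial}{\partial z_i}\,\Phi_{l_1}\cdots\Phi_{l_r}
=4\bar w\sum_{j=1}^rQ_{l_ji}\;\Phi_{l_1}\cdots\Phi_{l_r}\,\Phi_{l_j}\Phi_i.
\end{equation}

Build a random list of nodes as follows. Start with one node $N_0$, uniform on $G$. Before step $k$ the list has $2k-1$ entries. At step $k$ choose a position uniformly, read its entry $l$, draw $N_k$ from row $l$ of $Q$, and append both $l$ and $N_k$. Let $\mathcal L_k$ be the resulting list. By \eqref{eq:grow} and induction,
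\[
\D_{i_k}\cdots\D_{i_1}g\ll2(4\bar w)^k(2k-1)!!\;\E\Big[1\{N_1=i_1,\ldots,N_k=i_k\}\prod_{l\in\mathcal L_k}\Phi_l\Big].
\]
Comparing constant terms and using $(2k-1)!!\le2^kk!$ gives the norm bound. Given the chosen positions, $N_k$ is obtained from $N_0$ by a fixed number of steps of $Q$. As $Q$ is doubly stochastic, a step cannot increase the largest point probability. Hence $\Pr(N_k=i)\le1/|G|$.
\end{proof}

\begin{lem}\label{lem:analytic}
Let $s_0=(2/\sigma)\log(6/\sigma)$. There is an integer $K\ge1$, depending only on $w$, with the following property. If $\varphi$ is smooth on $[0,s_0]$, $\sup|\varphi^{(k)}|\le M_k$ for all $k\ge0$, and $|\varphi^{(k)}(0)|\le1/K$ for $0\le k\le K$, then $\varphi(s_0)<\sigma/2$.
\end{lem}

\begin{proof}
Otherwise there is a counterexample $\varphi_K$ for each $K$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges uniformly together with each derivative. The limit obeys the same factorial bounds, so it is analytic on $[0,s_0]$. All its derivatives vanish at $0$, so it is identically zero. But its value at $s_0$ is at least $\sigma/2$.
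\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}(c)]
Take $K$ from Lemma~\ref{lem:analytic}. Choose an integer $\ell>K$, and then $\eta$, such that
\[
KM_K2^{K+1-\ell}\le\frac1{2K},\qquad\eta=\min\Big\{\frac1{8\ell+16},\frac{4^{-K}}{8K}\Big\}.
\]
Below, constants and the meaning of large $m$ depend only on $w$. We show that $\Sigma(a)>m^{2\eta-1}|a|^2$ for all large $m$ and all $a\ne0$. Since $H(a)\le|a|^2$, this proves (c) with $c=2\eta$, the remaining values of $m$ being covered by Proposition~\ref{prop:linear}.

Suppose the inequality fails. Changing the signs of spins preserves the width, so we may assume $a_i\ge0$. After scaling, $|a|^2=m$ and $\|\sum_ia_i\xi_i\|_2\le m^\eta$.

\emph{Step 1: choosing a scale.}
By \eqref{eq:stein}, $\E[X_j\sum_ia_i\xi_i]=a_j\Gamma_{jj}$. Hence $a_j\le m^\eta\cosh^2w\le m^{2\eta}$ for large $m$. Let $\nu(y)$ be the number of nodes with $a_i\ge y$. From $|a|^2=m$ we get $\nu(1/2)\ge\frac34m^{1-4\eta}$.

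Let $y_0$ maximize $y^\ell\nu(y)$ over $y\ge1/2$, and put $G=\{i:a_i\ge y_0\}$. Then $y_0\le m^{2\eta}$, and for large $m$
\[
|G|\ge(2y_0)^{-\ell}\nu(1/2)\ge2^{-\ell-1}m^{1-(2\ell+4)\eta}\ge\sqrt m.
\]
Put $b_i=a_i/(2y_0)$ and $f=\sum_ib_i\xi_i$. Then $b_i\le m^{2\eta}$ for all $i$, $b_i\ge1/2$ on $G$, and $\|f\|_2\le m^\eta$. By the choice of $y_0$, for each $j\ge0$ at most $2^{-(j+1)\ell}|G|$ nodes have $b_i\ge2^j$. Summing over dyadic intervals gives
\begin{equation}\label{eq:tail}
\sum_{i:\,b_i>1}b_i^k\le2^{k+1-\ell}|G|\qquad(k\le K).
\end{equation}

\emph{Step 2: many derivatives are small.}
Let $\D=\sum_ib_i\D_i$, let $g=|G|^{-1}\sum_{i\in G}\xi_i$, and let $g_k=\D^kg$. Lemma~\ref{lem:tree} gives
\[
\|g_k\|_\infty\le M_km^{2k\eta},\qquad
\sum_i\|\D_ig_k\|_\infty\le M_{k+1}m^{2k\eta},\qquad
\max_i\|\D_ig_k\|_\infty\le\frac{M_{k+1}m^{2k\eta}}{|G|}.
\]
Apply both identities in \eqref{eq:D} to the product $g_kg_{k+1}$:
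\[
\E[f\,g_kg_{k+1}]=\E g_{k+1}^2+\E[g_kg_{k+2}]+\sum_ib_i\,\E\frac{\D_ig_k\;\D_ig_{k+1}}{1+t_i}.
\]
The left side has absolute value at most $\|f\|_2\|g_k\|_2\|g_{k+1}\|_\infty$, and $|\E[g_kg_{k+2}]|\le\|g_k\|_2\|g_{k+2}\|_\infty$. The last sum has absolute value at most $\sigma^{-1}M_{k+1}M_{k+2}\,m^{(4k+4)\eta}/|G|$. So for $0\le k<K$,
\[
\|g_{k+1}\|_2^2\le Cm^{4K\eta}\big(\|g_k\|_2+m^{-1/2}\big).
\]
Part (a) gives $\|g_0\|_2^2\le(1+w)/|G|\le Cm^{-1/2}$. Since $4K\eta\le4^{-K}/2$, induction yields
\[
\|g_k\|_2\le Cm^{-4^{-k-1}}\qquad(0\le k\le K).
\]
Thus $\E\sum_{k\le K}g_k^2\le(2K)^{-2}$ for large $m$. There is then a configuration $x^*$ with $|g_k(x^*)|\le1/(2K)$ for all $k\le K$.

\emph{Step 3: truncating the rates.}
Let $\bar\D=\sum_i\min\{b_i,1\}\D_i$. For any nodes $i_1,\ldots,i_k$,
\[
0\le\prod_{j=1}^kb_{i_j}-\prod_{j=1}^k\min\{b_{i_j},1\}\le\sum_{j=1}^kb_{i_j}^k\,1\{b_{i_j}>1\}.
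\]
Lemma~\ref{lem:tree} and \eqref{eq:tail} therefore give, for $k\le K$,
\[
\|\D^kg-\bar\D^kg\|_\infty\le kM_k2^{k+1-\ell}\le\frac1{2K}.
\]
Lemma~\ref{lem:tree} also gives $\|\bar\D^kg\|_\infty\le M_k$ for every $k$.

\emph{Step 4: continuation in time.}
Let $X(s)$ be the Markov process with generator $\bar\D$ started at $x^*$, and let $\varphi(s)$ be the expectation of $g(X(s))$. Then $\varphi^{(k)}(s)$ is the expectation of $(\bar\D^kg)(X(s))$. By Steps 2 and 3, $\varphi$ satisfies the hypotheses of Lemma~\ref{lem:analytic}, so $\varphi(s_0)<\sigma/2$.

On the other hand, each spin in $G$ is raised at rate at least $\sigma/2$ and is never lowered. It equals $-1$ at time $s_0$ with probability at most $e^{-\sigma s_0/2}=\sigma/6$. We have $\xi_i\ge\sigma$ when $x_i=1$, and $\xi_i\ge-2$ always. Hence $\varphi(s_0)\ge\sigma-3\cdot\sigma/6=\sigma/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
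The upper bounds follow from Proposition~\ref{prop:bias}. Independent spins have price $1$, so $\alpha(w)\ge0$. For $w\ge1$ let $q=\lfloor e^{(w-1)/4}\rfloor$ and apply Proposition~\ref{prop:example} with $\epsilon$ decreasing to $1/(q+1)$. This gives $\alpha(w)\ge1-1/(q+1)$, and $q+1\ge\max\{2,e^{(w-1)/4}\}$.
\end{proof}

\end{document}
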